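# On the Rate of Convergence of the Half-Sample Mode in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The half-sample mode is obtained by keeping the half of the sample whose convex hull has least volume, and repeating. It involves no bandwidth. Let $f$ be a density on $\mathbb R^d$ with convex level sets and no flat part, whose drop from its maximum is asymptotic to a positive continuous homogeneous function of degree $\beta$. We prove that the error of the estimate is exactly of order $n^{-1/(d+2\beta)}$ in probability if $d\le2$, or if the level sets near the mode are asymptotically ellipsoids. This is the minimax order for peaks of index $\beta$, and the result covers a nonsingular Hessian in every dimension. For $d\ge4$ and peaks of other shapes, the error is $O_P(n^{-2/(2d+\beta(d+1))})$, and certain skewed peaks attain this slower order. The proofs rest on a geometric theorem: the convex perturbations of any convex body can be transplanted, by a volume-preserving map, onto an ellipsoid of the same volume.

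*Index Terms* — Multivariate probability density, mode, minimum volume set, affine surface area, rate of convergence.

*AMS Classification*: 62G05, 62G20, 52A22.

## 1 Introduction

Most estimates of the mode $\theta$ of a density $f$ on $\mathbb R^d$, based on independent observations $X_1,\dots,X_n$, maximize a density estimate. They require a bandwidth and a search region. Abraham, Biau and Cadre [1, 2] showed that the sample itself may serve as the search region. Their estimate is computed in finitely many operations, but its accuracy depends on a bandwidth suited to the unknown sharpness of the peak. The nearest neighbor version of Dasgupta and Kpotufe [8] needs a similar choice. It is natural to ask whether the sample can also supply the scale.

An old procedure attempts exactly this. Fix $\alpha\in(0,1)$, and set $k_0=n$ and $k_{j+1}=\min(\lceil\alpha k_j\rceil,k_j-1)$. Start from the whole sample. Among the $k_j$ observations retained at step $j$, keep the $k_{j+1}$ whose convex hull has least volume, and continue as long as $k_{j+1}\ge d+1$. This produces nested polytopes

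$$C_0\supset C_1\supset C_2\supset\cdots .$$

The estimate $\theta_n$ is the average of the last observations retained. It is affine equivariant, and for $\alpha=1/2$ it is the *half-sample mode*.

Robertson and Cryer [17] proved consistency of this type of estimate on the line, where Bickel and Frühwirth [5] later studied its speed and robustness. Sager [18] introduced the multivariate construction, proved consistency, and obtained a suboptimal rate for $d=1$; see the account in [3]. To our knowledge, the true rate has not been determined in any dimension. The benchmark is known: over densities with $f(\theta)-f(x)\asymp\|x-\theta\|^\beta$, the minimax rate is $n^{-1/(d+2\beta)}$ (Tsybakov [21] for $\beta=2$; Arias-Castro, Qiao and Zheng [3]). The latter authors attain it without knowing $\beta$ by nested histograms, whose refinement factor and margin must be large enough in terms of $f$. We borrow from them the idea that nesting can replace the choice of a bandwidth. For adaptation to smoothness, see Klemelä [12].

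The obstacle for $\theta_n$ is the size of the class of convex sets. When $d\ge4$, a convex set holding $k$ points can gain about $k^{(d-1)/(d+1)}\gg\sqrt k$ of them by adjusting its boundary to the data. The usual analysis of minimum volume sets (Polonik [15]) treats this gain as noise. For a quadratic peak, such an analysis stops at the rate $n^{-1/(2d+1)}$.

We show that the true rate for a quadratic peak is nevertheless $n^{-1/(d+4)}$, in every dimension, provided that the level sets are convex and $f$ has no flat part. The reason is that the expected gain is largest near ellipsoids, and the level sets around such a peak are nearly ellipsoids. We also show that the slower rate is the true one for certain skewed peaks when $d\ge4$. Section 2 contains the hypotheses and the results, and Section 3 the proofs.

## 2 Notation, hypotheses and main results

### 2.1 Rates of convergence

We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $B$ for the closed unit ball. A *convex body* is a compact convex set with nonempty interior. Convex bodies carry the Hausdorff metric. We use the following hypotheses.

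**H1** For every $\lambda>0$, the set $\{f\ge\lambda\}$ is convex and $|\{f=\lambda\}|=0$.

**H2** One has $f(\theta)>0$ and
$$1-f(\theta+x)/f(\theta)\sim\varphi(x)\qquad\text{as }x\to0,$$
where $\varphi$ is continuous, positive off the origin, and positively homogeneous of degree $\beta>0$.

**H3** Either $d\le2$, or the set $L=\{\varphi\le1\}$ is an ellipsoid.

Hypothesis **H1** ensures that the population version of the procedure follows the level sets of $f$. In **H2**, the index $\beta$ measures the sharpness of the peak and $L$ describes its shape. No differentiability or symmetry is assumed. Under **H1** and **H2**, $\theta$ is the unique mode. Moreover $L$ is a convex body with the origin in its interior, since $\varphi$ is a limit of quasi-convex functions.

Define $\ell(k)$ by
$$nf(\theta)\,|L|\,\ell(k)^d=k,$$
and put $\ell_j=\ell(k_j)$ and $r_n=n^{-1/(d+2\beta)}$. When $k/n$ is small, $\theta+\ell(k)L$ approximates the level set of probability $k/n$. Unless otherwise stated, the positive constants $c,C$ may depend on $f$ and $\alpha$.

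**Theorem 2.1** (EXACT RATE) *Assume that* **H1**–**H3** *hold, and let $\alpha\in(0,1)$.*

*(i) For all $x>0$,*
$$\limsup_{n\to\infty}\mathbf P\big(\|\theta_n-\theta\|>xr_n\big)\le C\exp(-cx^{d+2\beta}).$$

*(ii) One has*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbf P\big(\|\theta_n-\theta\|\le\varepsilon r_n\big)=0.$$

*(iii) Let $\zeta\in(0,1)$ and $x_n\to\infty$. With probability tending to one,*
$$(1-\zeta)\ell_jL\subset C_j-\theta\subset(1+\zeta)\ell_jL$$
*for all $j$ such that $x_nr_n\le\ell_j\le1/x_n$.*

Part (iii) says that the procedure also recovers the contours of the peak at every small scale well above $r_n$. The next result shows that **H3** cannot be dropped.

**Theorem 2.2** (PEAKS OF ARBITRARY SHAPE) *Assume that* **H1** *and* **H2** *hold. Put*
$$s_n=\Big(\frac{\log^2n}{n}\Big)^{1/(3+2\beta)}\ \text{ if }d=3,\qquad s_n=n^{-2/(2d+\beta(d+1))}\ \text{ if }d\ge4.$$

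*(i) For $d\ge3$, there is $C$ such that $\mathbf P(\|\theta_n-\theta\|\le Cs_n)\to1$.*

*(ii) For $d\ge4$, there is $\sigma_0=\sigma_0(d,\alpha,\beta)>0$ such that, if $L=[-\sigma,1]^d$ with $0<\sigma\le\sigma_0$, then $\mathbf P(\|\theta_n-\theta\|\ge cs_n)\to1$ for some $c>0$.*

For $d\ge4$, the ratio $s_n/r_n$ is a positive power of $n$. An example for (ii) is $f\propto e^{-\varphi}$, which is log-concave if $\beta\ge1$. We do not know whether a logarithm is needed when $d=3$.

### 2.2 Application

If $f$ has a negative definite Hessian at $\theta$, then **H2** and **H3** hold with $\beta=2$.

**Corollary 2.1** (SMOOTH PEAKS) *Let $d\ge1$. Assume that* **H1** *holds, and that $f$ is twice differentiable at its mode with negative definite Hessian. Then $n^{1/(d+4)}\|\theta_n-\theta\|$ is bounded away from zero and infinity in probability.*

In particular, the classical half-sample mode converges at the exact rate $n^{-1/5}$ for such densities on the line. Further smoothness does not improve the rate, as it does for a suitably tuned kernel estimate. All our statements concern a fixed density. They are also purely statistical: the search over subsets is finite, but we do not claim that it is fast when $d>1$.

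### 2.3 The geometric tool

For $d\ge2$, the *affine surface area* of a convex body $S$ is
$$\Omega(S)=\int_{\partial S}\kappa^{1/(d+1)},$$
where $\kappa$ is the Gauss curvature, defined almost everywhere by Alexandrov's theorem. On the graph of a convex function $g$, this integral equals $\int(\det\nabla^2g)^{1/(d+1)}$. Put
$$a=\frac{d-1}{d+1}.$$
We use the following facts, valid for all convex bodies ([11], [14], [20, Section 10.5]).

* An affine map of determinant $D$ multiplies $\Omega$ by $|D|^a$, and $\Omega$ is upper semicontinuous.
* Among bodies of given volume, $\Omega$ is maximized by ellipsoids and only by them.
* $\Omega(S)$ is the integral over the sphere of the power $d/(d+1)$ of the density of the absolutely continuous part of the surface area measure of $S$. Hence Minkowski addition of a convex body cannot decrease $\Omega$.

Given $\eta\in(0,1/10]$, let $S^-$ and $S^+$ be the images of $S$ under the homotheties of ratios $1-\eta$ and $1+\eta$ about its centroid. The convex bodies $K$ with $S^-\subset\operatorname{int}K$ and $K\subset\operatorname{int}S^+$ form an open neighborhood $\mathcal C(S,\eta)$ of $S$.

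**Theorem 2.3** (TRANSPLANTATION) *Let $S,S'$ be convex bodies of equal volume, and let $O\supset S'$ be bounded, open and convex. Assume that $S'$ is an affine image of $S$, or that $d\ge2$ and $\Omega(S)<\Omega(S')$. For all small $\eta$, there is a volume-preserving Borel injection $T$ from $U=S^+\setminus S^-$ into $O$ with the following property. For each $K\in\mathcal C(S,\eta)$, some convex body $K'\subset O$ satisfies*
$$|K'|=|K|\qquad\text{and}\qquad T(K\cap U)=K'\cap T(U).$$
*In particular, this holds for every $S$ when $S'$ is an ellipsoid.*

The same $\eta$ works if $S$ and $(S',O)$ are moved by affine maps with the same absolute determinant. Affine length is known to govern limit shapes of planar random points in convex position (Bárány [4]). Our decomposition of a boundary into nearly parabolic pieces is in the spirit of Ludwig and Reitzner [13].

## 3 Proofs

We take $\theta=0$ and put $\mu=nf(0)$. We write $N(K)$ for the number of observations in $K$, and $\nu(K)=\int_Kf$.

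For a convex set $V$ with $N(V)\ge k\ge d+1$, let $M(V,k)$ be the hull of least volume of $k$ observations in $V$. Almost surely it contains exactly $k$ observations, since otherwise a vertex could be discarded. It is almost surely unique, and its volume differs from any number fixed in advance. Indeed, the volume of a hull is a convex function of each point and exceeds its infimum when that point is a vertex, while a convex function takes each value above its infimum only on a null set. We have $C_{j+1}=M(C_j,k_{j+1})$ and, for convex $V'$,
$$M(V,k)\subset V'\subset V\quad\Longrightarrow\quad M(V',k)=M(V,k).\tag{3.1}$$

Let $e_d(m)$ equal $\sqrt m$ for $d\le2$, $\sqrt m\log m$ for $d=3$, and $m^a$ for $d\ge4$. Suppose that the sampling density varies by a factor at most $2$ on a convex body $G$, and that $m=n\nu(G)\ge2$. Then
$$\mathbf E\sup_{K\subset G\text{ convex}}|N(K)-n\nu(K)|\le C_d\,e_d(m).\tag{3.2}$$
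This is the classical chaining bound based on Bronshtein's entropy estimate ([7], [9], [10]), applied conditionally on $N(G)$ after putting $G$ in John's position.

### 3.1 Proof of Theorem 2.1

We rely on two results, which are proved in Sections 3.2 and 3.3.

**Lemma 3.1** *Assume that* **H1** *holds. For fixed $j\ge1$, $C_j$ converges almost surely to the closure of the upper level set $A_j$ of probability $\alpha^j$.*

**Proposition 3.1** *Assume that* **H1** *and* **H2** *hold. There is a ball $V$ centered at $0$ such that, for each $\zeta\in(0,1)$, there are $\ell_*,c,C>0$ with the following property. Suppose that $\ell=\ell(k)\le\ell_*$, and that either* **H3** *holds or $k\ell^\beta\ge Ce_d(k)$. Then, with probability at least $1-C\exp(-ck\ell^{2\beta})$, the set $M(V,k)$ exists and*
$$(1-\zeta)\ell L\subset M(V,k)\subset(1+\zeta)\ell L.\tag{3.3}$$

**Proof of (i) and (iii).** Take $\zeta$ so small that $(1+\zeta)\alpha^{1/d}<1-\zeta$. By **H1** and **H2**, the level sets of small probability, rescaled to have volume $|L|$, converge to $L$. By Lemma 3.1, we can therefore fix $J$ so large that, with probability tending to one,
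$$\ell_J\le\ell_*\qquad\text{and}\qquad(1-\zeta)\ell_JL\subset C_J\subset V.$$

Let $t=t_n\ge r_n$ tend to zero. On the range $\ell_j\ge t$ we have $k_j\to\infty$, so that $\ell_{j+1}/\ell_j\to\alpha^{1/d}$ uniformly. Suppose that (3.3) holds for every $k_j$ with $j>J$ and $\ell_j\ge t$. By induction,
$$M(V,k_j)\subset(1+\zeta)\ell_jL\subset(1-\zeta)\ell_{j-1}L\subset C_{j-1}\subset V,$$
and (3.1) gives $C_j=M(V,k_j)$. Let $\mathcal G(t)$ be the event that this identity and (3.3) hold for all these $j$. Since $k_j\ell_j^{2\beta}\asymp n\ell_j^{d+2\beta}$, summation over the geometric scales gives
$$\mathbf P(\mathcal G(t))\ge1-C\exp(-cnt^{d+2\beta})-o(1).\tag{3.4}$$
This proves (iii). The point $\theta_n$ belongs to every $C_j$, so $\|\theta_n\|\le Ct$ on $\mathcal G(t)$. This proves (i).

**Proof of (ii).** Fix $x\ge1$. Let $j$ be the last index with $\ell_j\ge xr_n$, write $\ell=\ell_j$, and choose $R$ with $2L\subset RB$. For $\|u\|\le\ell$, put $V_u=u+(R+2)\ell B$. Let $\mathcal E_u$ be the event that

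* $M(V_u,k_j)$ exists and is contained in $u+R\ell B$, and
* the recursion continued from $M(V_u,k_j)$ returns a point within $\varepsilon\ell$ of $u$.

If $\mathcal E_u$ and $\mathcal E_{u'}$ both occur, the two starting sets lie in $V_u\cap V_{u'}$, so they coincide by (3.1). Hence $\|u-u'\|\le2\varepsilon\ell$. We can thus find at least $c\varepsilon^{-d}$ of these events that are pairwise disjoint.

Let $Q_u$ be the law of the variable equal to $X_1-u$ if $X_1\in V_u$, and to a cemetery state otherwise. By translation equivariance, $\mathbf P(\mathcal E_u)=Q_u^{\otimes n}(\mathcal E)$ for a set $\mathcal E$ that does not depend on $u$. On $V_0$, the density of $Q_u$ is $f(0)(1+O(\ell^\beta))$. Therefore $\chi^2(Q_0,Q_u)\le C\ell^{d+2\beta}\le C_x/n$, and the Cauchy–Schwarz inequality gives
$$\mathbf P(\mathcal E_0)^2\le e^{C_x}\,\mathbf P(\mathcal E_u).$$
Summing over the disjoint events yields $\mathbf P(\mathcal E_0)\le C_x'\varepsilon^{d/2}$.

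By (3.1), $\mathcal G(xr_n)\cap\{\|\theta_n\|\le\varepsilon r_n\}\subset\mathcal E_0$ for large $n$. We conclude by letting $n\to\infty$, then $\varepsilon\to0$, then $x\to\infty$. ■

### 3.2 Proof of Lemma 3.1

By Ranga Rao's theorem [16], $N(K)/n-\nu(K)\to0$ almost surely, uniformly over convex sets. Put $A_0=\mathbb R^d$ and suppose that $\nu(A_j\setminus C_j)\to0$, which is true for $j=0$.

Let $A$ be a level set with $\alpha^{j+1}<\nu(A)<\alpha^j$. The convex set $A\cap C_j$ eventually contains $k_{j+1}$ observations, so $\limsup|C_{j+1}|\le|A|$. Letting $\nu(A)$ decrease to $\alpha^{j+1}$ gives $\limsup|C_{j+1}|\le|A_{j+1}|$. Also $\nu(C_{j+1})\to\alpha^{j+1}$. If $\lambda$ is the level of $A_{j+1}$, it follows that
$$\int_{C_{j+1}\triangle A_{j+1}}|f-\lambda|=\int_{A_{j+1}}(f-\lambda)-\int_{C_{j+1}}(f-\lambda)\to0.$$
Since $|\{f=\lambda\}|=0$ and $|\{f>\lambda/2\}|<\infty$, we get $|C_{j+1}\triangle A_{j+1}|\to0$. This completes the induction. For convex bodies, convergence in measure implies Hausdorff convergence. ■

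### 3.3 Proof of Proposition 3.1

Choose $V$ so small that $\varphi/2\le1-f/f(0)\le2\varphi$ on $V$, and that $W=4V$ satisfies $f(0)|W|\le1/2$. A *flat sample* consists of $n$ independent points with constant density $f(0)$ on $W$, the remaining mass being put on a cemetery state. Deleting each point $y\in W$ with probability $1-f(y)/f(0)$ produces a copy of the part of the original sample that lies in $W$.

For an open class $\mathcal C$ of convex bodies, let
$$Z(\mathcal C,v)=\max\{N(K):K\in\mathcal C,\ |K|<v\},$$
with $\max\emptyset=0$. The maximum may be restricted to polytopes with rational vertices. We write $N^\circ$ and $Z^\circ$ for the corresponding quantities of the flat sample, and $\mathcal K(O)$ for the class of convex bodies contained in an open convex set $O$.

Suppose that $S^+\cup O\subset W$. We say that $(S,\eta,O)$ has *margin* $b\in\mathbb R$ if
$$\mathbf EZ^\circ(\mathcal K(O),v)\ge\mathbf EZ^\circ(\mathcal C(S,\eta),v)+b$$
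whenever $\mathcal C(S,\eta)$ has a member of volume less than $v$.

**Lemma 3.2** *Assume that the sets below lie in $W$.*

*(i) If the conclusion of Theorem 2.3 holds, then $(S,\eta,O)$ has margin $0$.*

*(ii) If $|O|\ge|S^+|$ and $\mu|S|\ge2$, then it has margin $-C_d\,e_d(\mu|S|)$.*

*(iii) Let $S,S',O$ be as in Theorem 2.3 with $\Omega(S)<\Omega(S')$, and let $\eta$ be small. If $\mu\ell^d$ is large enough, then $(\ell S,\eta,\ell O)$ has margin $c_d\,(\Omega(S')-\Omega(S))(\mu\ell^d)^a$. Here only the rescaled sets need lie in $W$.*

This lemma is proved in Section 3.6. The next one uses a margin to exclude a whole neighborhood of shapes.

**Lemma 3.3** *Suppose that $(S,\eta,O)$ has margin $b$, that $0<\Delta\le k$, and that*
$$\Delta\le b+n\int_{S^-}(f(0)-f)-n\int_O(f(0)-f).$$
*With probability at least $1-2\exp(-\Delta^2/(12k))$, there is no convex $V'\supset O$ such that $M(V',k)\in\mathcal C(S,\eta)$.*

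**Proof of Lemma 3.3** Write $\mathcal C=\mathcal C(S,\eta)$ and $\mathcal K=\mathcal K(O)$. Every member of $\mathcal C$ loses all the deleted points of $S^-$, whereas a member of $\mathcal K$ loses at most those of $O$. Thus
$$\mathbf EZ(\mathcal K,v)\ge\mathbf EZ(\mathcal C,v)+\Delta\qquad\text{whenever }\mathbf EZ(\mathcal C,v)>0.$$
Each $Z$ is a supremum of sums of independent indicators, hence self-bounding. By [6, Theorem 6.12],
$$\mathbf P(Z\ge\mathbf EZ+s)\le e^{-s^2/(2\mathbf EZ+2s/3)},\qquad\mathbf P(Z\le\mathbf EZ-s)\le e^{-s^2/(2\mathbf EZ)}.$$

Let $v_*=\sup\{v:\mathbf EZ(\mathcal C,v)\le k-\Delta/2\}$. For $v<v_*$ we get $\mathbf P(Z(\mathcal C,v)\ge k)\le e^{-\Delta^2/(8k)}$. For $v>v_*$ we have $\mathbf EZ(\mathcal K,v)\ge k+\Delta/2$, and so $\mathbf P(Z(\mathcal K,v)<k)\le e^{-\Delta^2/(12k)}$.

Both families of events are monotone in $v$. Hence, with the stated probability, every member of $\mathcal C$ containing $k$ observations has volume at least $v_*$, while $|M(V',k)|\le v_*$ for every $V'\supset O$. Equality with $v_*$ has probability zero. ■

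**Proof of Proposition 3.1** We may assume that $k\ell^{2\beta}$ exceeds a large constant, since otherwise the bound is trivial. For $d\le2$, this gives $k\ell^\beta\ge Ce_d(k)$. So either $L$ is an ellipsoid, and we use Lemma 3.2(i), or $k\ell^\beta\ge Ce_d(k)$ with $C$ as large as we wish, and we use Lemma 3.2(ii).

Put $\hat K=M(V,k)/\ell$. Let $\mathcal N$ be the open class of bodies $K$ with $(1-\zeta)L\subset\operatorname{int}K$ and $K\subset\operatorname{int}(1+\zeta)L$. For any body $S$, let $L_S$ be the dilate of $L$ with volume $|S|$. Fix $\varepsilon\in(0,1/2)$ such that $L_S\in\mathcal N$ whenever $\big||S|/|L|-1\big|\le\varepsilon$.

*Step 1: a covering.* The bodies $S$ with $B/2\subset S\subset2dB$ form a compact class. For each of them, choose $\eta$ so small that $(1-\varepsilon)|S^+|\le(1-\varepsilon/2)|S^-|$. If $L$ is an ellipsoid, require also that Theorem 2.3 apply with $S'=L_S$ and $O=\operatorname{int}2L_S$. Extract a finite cover by the classes $\mathcal C(S,\eta)$.

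Let $R\ge1$, and let $K\subset RB$ satisfy $|L|/2\le|K|\le2|L|$. By John's theorem, $A_0B\subset K\subset A_0(dB)$ for an affine map $A_0$. Its coefficients are $O(R)$, and the inverse of its linear part has norm $O(R^{d-1})$. Rounding the coefficients to multiples of $cR^{1-d}$ gives a map $A$ with $B/2\subset A^{-1}K\subset2dB$. Consequently, all such $K$ are covered by at most $CR^C$ affine images of the classes above.

Note also that $S^-\subset rB$ implies $S^+\subset4rB$. In particular, $\ell S^+\subset W$ whenever $\mathcal C(S,\eta)$ has a member contained in $V/\ell$.

*Step 2: the volume.* For small $\ell$, the set $(1+\varepsilon)^{1/d}\ell L$ lies in $V$ and has expected count at least $(1+\varepsilon/2)k$. So $\hat K$ exists and $|\hat K|\le(1+\varepsilon)|L|$, except with probability $e^{-ck}$.

If $|\hat K|<(1-\varepsilon)|L|$, enlarge $\hat K$ inside $V/\ell$ to a convex body of exactly that volume. By Step 1, one of $C\ell^{-C}$ fixed sets $\ell S^+$, each with expected count at most $(1-\varepsilon/2)k$, contains $k$ observations. Since $\ell^{-2\beta}\le k$, this has probability at most $Ce^{-ck}$. We now assume that $\big||\hat K|/|L|-1\big|\le\varepsilon$.

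*Step 3: distant or elongated sets.* For any convex body $K$,
$$\int_K\|x\|^\beta\,\mathrm dx\ge4^{-d}2^{-\beta}\,|K|\max_{x\in K}\|x\|^\beta.\tag{3.5}$$
To see this, shrink $K$ by the factor $1/4$ about its farthest point.

Let $R\ge2R_0$ be a power of $2$, where $R_0$ is a large power of $2$. Consider a class $\mathcal C(S,\eta)$ of Step 1 having a member of admissible volume that lies in $RB\cap V/\ell$ but not in $(R/2)B$. Then $R\ell\le C$, and $S^-\not\subset(R/8)B$, so that $\int_{S^-}\varphi\ge cR^\beta$. On the other hand, $\int_O\varphi\le C$ for $O=\operatorname{int}2L_S$, and $\ell O\subset V$ for small $\ell$. If $R_0$ is large, Lemma 3.3 applies to $(\ell S,\eta,\ell O)$ with $\Delta=ck\ell^\beta R^\beta$. Thus $\hat K\subset R_0B$, except with probability
$$\sum_RCR^C\exp(-ck\ell^{2\beta}R^{2\beta})\le C\exp(-ck\ell^{2\beta}).$$

*Step 4: the remaining sets.* The bodies $S\subset R_0B$ with $\big||S|/|L|-1\big|\le\varepsilon$ and $S\notin\mathcal N$ form a compact class. For each of them $S\ne L_S$. Since $L_S$ is a sublevel set of $\varphi$ with the same volume as $S$, we have $\int_S\varphi>\int_{L_S}\varphi$. Choose an open dilate $O\supset L_S$, and then $\eta$, such that
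$$\int_{S^-}\varphi>\int_O\varphi\qquad\text{and}\qquad|O|\ge|S^+|,$$
and such that Theorem 2.3 applies if $L$ is an ellipsoid. Extract a finite cover. By **H2**, for small $\ell$, Lemma 3.3 applies to each rescaled triple with $\Delta=ck\ell^\beta$. Hence $\hat K\in\mathcal N$, except with probability $C\exp(-ck\ell^{2\beta})$. ■

### 3.4 Proof of Theorem 2.2

If $x$ is large, the condition $k\ell^\beta\ge Ce_d(k)$ holds whenever $\ell\ge xs_n$. The argument leading to (3.4) then gives $\mathbf P(\mathcal G(xs_n))\to1$, which proves (i).

The idea of (ii) is that the procedure gains by rounding off a corner, even when the mode lies there. Let $\Gamma=[0,\infty)^d$.

**Lemma 3.4** *Let $S,G$ be convex bodies with $0\in S\subset G\subset\Gamma$ and $|S|<|G|$. For every $A>0$, there is a convex body $S'\subset\operatorname{int}G$ with $|S'|=|S|$ and $\Omega(S')-\Omega(S)>A\,|S'\setminus S|$.*

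**Proof of Lemma 3.4** Let $H=\{\sum x_i\le1\}$. As $s\downarrow0$, the body $(S/s)\cap H$ converges to a truncated cone, whose affine surface area is zero. By upper semicontinuity, $\Omega(S\cap sH)=o(s^{da})$.

The convex set $D=\{2\sum x_i\ge(1+\|x\|^2)^{1/2}\}$ misses the origin and contains $\Gamma\setminus H$ in its interior. Its boundary has positive curvature, and a fixed open piece of this boundary lies inside $S/s$ for all small $s$. Therefore $S_1=S\cap sD$ satisfies
$$\Omega(S_1)\ge\Omega(S)+cs^{da},\qquad0<|S\setminus S_1|\le Cs^d.$$

Fix a convex body $G'\subset\operatorname{int}G$ with $|G'|>|S|$. By the Brunn–Minkowski inequality, $S'=(1-\lambda)S_1+\lambda G'$ has volume $|S|$ for some $0<\lambda\le Cs^d$. Then $S'\subset\operatorname{int}G$, $|S'\setminus S|\le Cs^d$, and
$$\Omega(S')\ge(1-\lambda)^{da}\,\Omega(S_1)\ge\Omega(S)+cs^{da}-Cs^d.$$
Since $a<1$, it suffices to take $s$ small. ■

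**Proof of (ii).** For $\sigma\le1$ we have $\varphi(x)=\max_i\max(x_i,-x_i/\sigma)^\beta$. This function is at least $\|x\|_\infty^\beta$, with equality on $\Gamma$, and it increases to infinity off $\Gamma$ as $\sigma\downarrow0$. We call a constant *uniform* if it depends only on $d,\alpha,\beta$.

Let $j_1$ be the last index with $k_j\ell_j^\beta\ge k_j^a$, and write $\ell=\ell_{j_1}\asymp s_n$. By the proof of (i), there is $j_0<j_1$, with $j_1-j_0$ bounded in $n$, such that $C_{j_0}\subset2\ell_{j_0}L$ with probability tending to one. We show that the event $\{\|\theta_n\|\le\varepsilon\ell\}$ has vanishing probability for some $\varepsilon>0$. All the assertions below hold outside events of vanishing probability.

*Step 1: a uniform bound.* Let $j_0\le j\le j_1$. By (3.2) on $2\ell_{j_0}L$, we have $|C_j|=(1+o(1))|L|\ell_j^d$. Moreover,
$$|N(K)-n\nu(K)|\le Ck_j^a,\tag{3.6}$$
with uniform $C$, for all convex $K\subset2\ell_{j_0}L$ whose volume is within a factor $2$ of $|L|\ell_j^d$. Indeed, by Step 1 of Section 3.3, each such $K$ lies in one of a bounded number of bodies with expected count of order $k_j$. On each body, the supremum in (3.2) has mean at most $C_dk_j^a$ and, by the Efron–Stein inequality, variance $O(k_j)$. Since $a>1/2$, Chebyshev's inequality gives (3.6).

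Put $\Phi_j=\int_{C_j/\ell_j}\varphi$. For $j<j_1$, shrink $C_j$ about $\theta_n$ to a body $K_*$ of volume $|C_{j+1}|$. Any smaller homothet contains fewer than $k_{j+1}$ observations. So (3.6) gives
$$n\nu(K_*)\le n\nu(C_{j+1})+2Ck_{j+1}^a.$$
If $\|\theta_n\|\le\varepsilon\ell$, then $K_*/\ell_{j+1}$ is obtained from $C_j/\ell_j$ by a dilation of ratio $1+o(1)$ and a translation of length at most $\varepsilon$. By **H2**,
$$\Phi_{j+1}\le\Phi_j+Ck_{j+1}^{a-1}\ell_{j+1}^{-\beta}+\omega_\sigma(\varepsilon)+o(1),$$
where $C$ is uniform and $\omega_\sigma(\varepsilon)\to0$ as $\varepsilon\to0$. The terms $k_j^{a-1}\ell_j^{-\beta}$ increase geometrically and are at most $1$, and $\Phi_{j_0}\le2^{d+\beta}|L|$. Hence, if $\varepsilon$ is small enough for the given $\sigma$, the pair $(K,K_+)=(C_{j_1}/\ell,\,C_{j_1-1}/\ell)$ satisfies
$$K\subset K_+,\quad\int_{K_+}\varphi\le C,\quad\operatorname{dist}(0,K)\le\varepsilon,\quad|K|\to|L|,\quad|K_+|\to|L|/\alpha,\tag{3.7}$$
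with uniform $C$. By (3.5), $K_+\subset R_1B$ for a uniform $R_1$.

*Step 2: exclusion.* Let $\mathcal P$ be the compact class of pairs $(S,G)$ with
$$0\in S\subset G\subset\Gamma\cap R_1B,\qquad|S|=1,\qquad|G|=1/\alpha.$$
Put $m=\mu\ell^d$. By the choice of $j_1$, we have $m\ell^\beta\le C'm^a$ with uniform $C'$. For each pair in $\mathcal P$, Lemma 3.4 provides $S'$, then an open convex $O\supset S'$ with $\overline O\subset\operatorname{int}G$, then a small $\eta$, such that
$$c_d\big(\Omega(S')-\Omega(S)\big)>2C'R_1^\beta\,|O\setminus S^-|.$$
These choices do not involve $\sigma$. Since $O\subset\Gamma\cap R_1B$,
$$n\int_{\ell(O\setminus S^-)}(f(0)-f)\le2m\ell^\beta R_1^\beta\,|O\setminus S^-|.$$
By Lemma 3.2(iii), Lemma 3.3 applies with $k=k_{j_1}$ and $\Delta=cm^a$. As $2a>1$, the probability that $K\in\mathcal C(S,\eta)$ and $\overline O\subset\operatorname{int}K_+$ tends to zero.

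These two conditions define an open neighborhood of $(S,G)$. Finitely many such neighborhoods cover $\mathcal P$. Their union $\mathcal W$ does not depend on $\sigma$, and $\mathbf P((K,K_+)\in\mathcal W)\to0$ for each $\sigma$.

Every limit of pairs satisfying (3.7), as $\sigma$, $\varepsilon$ and the volume errors tend to zero, belongs to $\mathcal P$. By Blaschke's selection theorem, (3.7) therefore forces $(K,K_+)\in\mathcal W$ when $\sigma\le\sigma_0$, $\varepsilon$ is small and $n$ is large. Thus $\mathbf P(\|\theta_n\|\le\varepsilon\ell)\to0$. ■

### 3.5 Proof of Theorem 2.3

If $S'$ is an affine image of $S$, take for $T$ the affine map. So assume that $d\ge2$ and $\Omega(S)<\Omega(S')$. Put $p=d-1$, $Q=[-1/2,1/2]^p$ and $q(z)=\|z\|^2/2$.

A *frame* is a volume-preserving affine system of coordinates $(z,y)\in\mathbb R^p\times\mathbb R$. In a frame, the *lower boundary* of $S$ is the convex function $g(z)=\min\{y:(z,y)\in S\}$, considered on the interior of the projection of $S$. A *$\delta$-patch of size $\rho$* is a frame in which $g$ is defined on $2\rho Q$ and satisfies there
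$$|g-g^0|\le\delta\rho^2$$
for a quadratic form $g^0$ with $0\le\nabla^2g^0\le I$. Its *core* is the graph of $g$ over $\rho Q$.

**Lemma 3.5** *For all $\delta,\tau,\rho_0>0$, the boundary of $S$ is covered by the cores of finitely many $\delta$-patches whose sizes $\rho_i\le\rho_0$ are powers of $2$ and satisfy $\sum\rho_i^p\le\Omega(S)+\tau$.*

**Proof of Lemma 3.5** Split $\partial S$ into finitely many compact pieces that overlap in null sets, each of which is the graph of a lower boundary $g$ over a compact set $E$. It suffices to treat one piece.

Put $w=\det(\nabla^2g+\varepsilon I)^{1/(d+1)}$. The trace of $\nabla^2g$ is locally integrable. Hence, for small $\varepsilon$ and a small open neighborhood $E'$ of $E$, the number $(1+\varepsilon)\int_{E'}w$ is as close as we wish to the affine area of the piece.

Almost every $x\in E$ is a Lebesgue point of $w$ at which $g$ has a second order expansion. At such a point, choose a matrix $\Lambda$ with positive determinant such that
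$$(\det\Lambda)\,\Lambda^t(\nabla^2g(x)+\varepsilon I)\Lambda=I.$$
Then $\det\Lambda=1/w(x)$. Parametrize the base by $x+\Lambda z$, subtract the tangent plane, and multiply heights by $\det\Lambda$. This frame is a $\delta$-patch of every small size $\rho$. The base $D=x+\rho\Lambda Q$ of its core satisfies, for small $\rho$,
$$\rho^p=w(x)|D|\le(1+\varepsilon)\int_Dw.$$
We apply Vitali's covering theorem, in the form where the regularity constant may depend on the point. It gives finitely many disjoint bases in $E'$, of dyadic sizes, whose interiors cover $E$ except for a compact set $F$ of arbitrarily small measure. These patches contribute at most $(1+\varepsilon)\int_{E'}w$ to the sum.

Cover $F$ by the $m_s$ cubes of a grid of mesh $s$ that meet it, so that $m_ss^p\to|F|$ as $s\to0$. For the cube with center $x$, put
$$o_x=s^2+\sum_{i=1}^p\big[g(x+pse_i)+g(x-pse_i)-2g(x)\big],$$
where $(e_i)$ is the canonical basis. The cube $x+2sQ$ lies in the hull of the points $x\pm pse_i$. On this cube, $g$ therefore differs by at most $o_x$ from a supporting affine function at $x$. The second differences are nonnegative and telescope along grid lines. Since $g$ is Lipschitz on a convex neighborhood of $E$, we get $\sum_xo_x\le Cs^{2-p}$, with $C$ independent of $F$.

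Let $\rho_x$ be the least power of $2$ with $\delta\rho_x^{p+2}\ge s^po_x$. Subtract the supporting function, dilate the base about $x$ by $\rho_x/s$, and multiply heights by $(s/\rho_x)^p$. This gives a $\delta$-patch of size $\rho_x$ with $g^0=0$, whose core lies over the grid cube. The sizes tend to zero with $s$. Since $a=p/(p+2)$, Hölder's inequality gives
$$\sum_x\rho_x^p\le C\sum_x(s^po_x)^a\le Cm_s^{1-a}s^{2a}=C(m_ss^p)^{1-a}.$$
This is arbitrarily small if $|F|$, and then $s$, are small. ■

**Proof of Theorem 2.3** Put $\tau=(\Omega(S')-\Omega(S))/6$.

*Step 1: a reserve of volume.* Choose a closed half-space that cuts from $S'$ a cap of positive volume and covers affine area less than $\tau$ of $\partial S'$. Dilate both slightly. We obtain a body $S''\subset O$ and a half-space $\Pi$ such that
$$0<v_0:=|S''|-|S|<|S''\cap\Pi|/2,$$
and such that $\partial S''\setminus\Pi$ has affine area greater than $\Omega(S)+5\tau$.

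Choose $\gamma\in(0,1)$ with
$$(1+2\gamma)(1+\gamma)^p\,(\Omega(S)+3\tau)<\Omega(S)+4\tau.$$
Let $\chi:\mathbb R^p\to[-1,1]$ be smooth, equal to $1$ on an open neighborhood $Q'$ of $Q$, and equal to $-1$ outside a compact subset of the interior of $(1+\gamma)Q$. Choose $\delta\le\gamma$ such that $4\delta\nabla^2\chi\ge-\gamma I$.

*Step 2: placing the patches.* At almost every point of $\partial S''$, with respect to affine area, the boundary has a second order expansion with positive definite Hessian. In one of countably many frames, this Hessian is as close as we wish to $(1+\gamma)I$. By Egorov's theorem and inner regularity, there are finitely many disjoint compact sets $\Sigma_l\subset\partial S''\setminus\Pi$, of total affine area greater than $\Omega(S)+4\tau$, with the following property. In some frame, $\Sigma_l$ is the graph of the lower boundary $g_l$ of $S''$ over a compact set $E_l$, and
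$$\big|g_l(z+h)-g_l(z)-\nabla g_l(z)\cdot h-(1+\gamma)q(h)\big|\le\frac{\delta}{4p}\|h\|^2\tag{3.8}$$
for all $z\in E_l$ and all $\|h\|$ below a common threshold. The affine area of $\Sigma_l$ is at most $(1+2\gamma)|E_l|$, so
$$\sum_l|E_l|>(1+\gamma)^p\,(\Omega(S)+3\tau).\tag{3.9}$$

Apply Lemma 3.5 with a small $\rho_0$. For later use, add some *blank patches*. These have dyadic sizes at most $\rho_0$, carry the form $g^0=q$, and correspond to no part of $S$. We choose them so that they contribute between $\tau$ and $2\tau$ to $\sum\rho_i^p$.

Take all patches in decreasing order of size. Assign to patch $i$ an index $l=l(i)$ and a cube $z_i+(1+\gamma)\rho_iQ$ that meets $E_l$ and belongs to the dyadic grid dilated by $1+\gamma$. By (3.9), at each stage some $E_l$ has a point not yet covered. Choosing a cube through this point ensures that the cubes with the same $l$ have disjoint interiors. By (3.8), there is an affine function $a_i$ with
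$$|g_l(z_i+z)-a_i(z)-(1+\gamma)q(z)|\le\delta\rho_i^2\qquad\text{on }(1+\gamma)\rho_iQ.$$

Call *layer $i$* the set of points above this cube with $0\le y-g_l\le8\delta\rho_i^2$. The sets $\Sigma_l$ were fixed before $\rho_0$. So, for small $\rho_0$, the layers lie in $S''\setminus\Pi$, layers with different $l$ are disjoint, and the total volume of the layers is less than $v_0/2$.

*Step 3: gluing.* Define
$$c_i(z)=a_i(z)+(1+\gamma)q(z)-g_i^0(z)+4\delta\rho_i^2\,\chi(z/\rho_i),\qquad T_i(z,y)=(z_i+z,\ y+c_i(z)).$$
The function $c_i$ is convex by the choice of $\delta$. The map $T_i$, from the frame of patch $i$ to frame $l(i)$, preserves volume.

Call $h_i$ *admissible* if it is convex on $2\rho_iQ$ and $|h_i-g_i^0|\le2\delta\rho_i^2$ there. In this case $h_i+c_i$ is convex, and
$$\big|h_i(z)+c_i(z)-g_l(z_i+z)-4\delta\rho_i^2\chi(z/\rho_i)\big|\le3\delta\rho_i^2\qquad\text{on }(1+\gamma)\rho_iQ.\tag{3.10}$$
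Thus $h_i+c_i$ lies above $g_l(z_i+\cdot)$ on $\rho_iQ'$, and below it near the boundary of the cube. Replace $g_l$, on each cube assigned to $l$, by the maximum of these two functions. The result is locally convex, hence convex.

Given admissible functions for all patches, intersect $S''$ with the epigraphs so obtained. This gives a convex body $K^0$ that differs from $S''$ only in the layers. We have
$$|K^0|>|S|+v_0/2\qquad\text{and}\qquad|K^0\setminus\Pi|<|S|-v_0.$$
By a cut inside $\Pi$, parallel to its boundary, we can therefore give $K^0$ any volume within $v_0/2$ of $|S|$, without touching the layers.

*Step 4: the map $T$.* For a patch of $S$ with lower boundary $g$, let
$$U_i=\{(z,y):z\in\rho_iQ',\ |y-g(z)|<t\}.$$
Here $t\le\delta\min_i\rho_i^2$ is so small that the closure of $U_i$ stays below the upper boundary of $S$. As in (3.10), $T_i(U_i)$ lies in the interior of layer $i$. The open sets $U_i$ cover $\partial S$, so they cover $U$ for small $\eta$. For $x\in U$, set $T(x)=T_i(x)$, where $i$ is the first index with $x\in U_i$. Then $T$ is injective and preserves volume.

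As $K\to S$, the lower and upper boundaries of $K$ converge locally uniformly to those of $S$. So, for small $\eta$ and every $K\in\mathcal C(S,\eta)$, the lower boundary $h_i$ of $K$ in patch $i$ is admissible, $K\cap U_i=U_i\cap\{y\ge h_i(z)\}$, and $\big||K|-|S|\big|<v_0/2$. Use these $h_i$, take $h_i=q$ in the blank patches, and cut $K^0$ to a body $K'$ of volume $|K|$. For $x=(z,y)\in U_i$,
$$x\in K\iff y+c_i(z)\ge h_i(z)+c_i(z)\iff T_i(x)\in K'.$$
This proves the theorem. The conclusion holds equally for any other admissible choice in the blank patches. ■

### 3.6 Proof of Lemma 3.2

For (ii), the bound (3.2) gives
$$\mathbf EZ^\circ(\mathcal C(S,\eta),v)\le\mu\min(v,|S^+|)+C_d\,e_d(\mu|S|),$$
while deterministic sets give $\mathbf EZ^\circ(\mathcal K(O),v)\ge\mu\min(v,|O|)$.

We prove (i) and (iii) together. The additional gain in (iii) comes from cutting off empty caps, a device going back to Schmidt [19]; see also [9]. Put $m=\mu\ell^d$. In each blank patch, pack $\rho_iQ$ with disjoint balls of radius $r$. Over the ball with center $z_0$, consider the cap
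$$q(z)\le y<q(z)+\big(r^2-\|z-z_0\|^2\big)/2.$$
Its upper face is affine. Choose $r\asymp m^{-1/(d+1)}$ so that the cap has volume $1/m$. For large $m$, we obtain in all $H\ge c_d\tau m^a$ caps, and cutting any of them from the epigraph of $q$ leaves the epigraph of an admissible function. Map the caps by the $T_i$ and dilate the whole construction by $\ell$, keeping the same notation. Each image now has volume $1/\mu$. In case (i), take $H=0$.

Let $G$ be the union of $T(U)$ and the images of the caps, and observe the flat sample in $G$. Among the rational polytopes $K\in\mathcal C(S,\eta)$ with $|K|<v$, choose the first, in a fixed enumeration, that maximizes $N^\circ(T(K\cap U))$. Call the maximum $Y$. Since $T$ preserves volume and $K\setminus U=S^-$,
$$\mathbf EZ^\circ(\mathcal C(S,\eta),v)=\mathbf EY+\mu|S^-|.$$

Form $K'$, cutting off the $H_0$ caps whose images contain no point. Then $K'\subset O$ and $|K'|=|K|<v$. The body $K'$ contains every point of the flat sample that falls in a cap, so $\mathbf EN^\circ(K'\cap G)=\mathbf EY+H$. Moreover,
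$$|K'\setminus G|=|S^-|-(H-H_0)/\mu.$$

The body $K'$ depends only on the points in $G$. Given these, the flat sample has constant intensity on $W\setminus G$, equal to
$$\tilde\mu=\frac{(n-N^\circ(G))f(0)}{1-f(0)|G|}.$$
We have $\mathbf E\tilde\mu=\mu$ and $\mathbf E|\tilde\mu/\mu-1|\le n^{-1/2}$. Consequently,
$$\mathbf EZ^\circ(\mathcal K(O),v)\ge\mathbf EN^\circ(K')\ge\mathbf EY+\mu|S^-|+\mathbf EH_0-Hn^{-1/2}.$$
For $H=0$, this is (i). In case (iii), $\mathbf EH_0=H(1-1/n)^n\ge H/4$, and $n$ is large because $m$ is. The margin is then at least $H/5$. ■
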